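\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\setlist[enumerate]{label=\arabic*),topsep=1ex,parsep=0.5ex}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dif}{\,\mathrm{d}}

\title{On the Uniqueness of Empirical Kantorovich Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
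Known criteria for the uniqueness of Kantorovich potentials ask for connected supports or non-degenerate marginals.
The transport problem between two samples of equal size has neither, and its dual solutions typically fill a polytope of full dimension.
We show that the expected average width of this polytope tends to zero for all marginals and all non-negative integrable costs, whether or not the population potentials are unique.
The proof rests on a new property of the assignment problem: the expected empirical transport cost is always a convex function of the sample size.
It follows that the width and the bias of the empirical cost obey the same power laws, with explicitly related constants.
As applications, we obtain sharp rates for the dual solution set in Euclidean spaces, a criterion for the uniqueness of the population potentials, and a core convergence theorem for assignment markets with arbitrary type distributions.
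\end{abstract}

\section{Introduction}

Optimal transport compares two probability distributions through the cheapest way of coupling them \citep{villani}.
Much of its practical use goes through the dual solutions.
They serve as gradients in machine learning, determine the limit laws of the transport cost in statistics, and are the equilibrium prices of matching markets.
In each of these roles, one needs to know how far they are determined by the problem.

For probability measures $\mu\in\PC(\X)$ and $\nu\in\PC(\Y)$ and a cost function $c\colon\X\times\Y\to\RR_+$, the optimal transport cost is
\[
  T_c(\mu,\nu)=\inf_{\pi\in\mathcal{C}(\mu,\nu)}\int c\dif\pi ,
\]
where $\mathcal{C}(\mu,\nu)$ is the set of couplings.
Under mild conditions, this value equals the supremum of $\mu f+\nu f^c$ over functions $f$ on $\X$, where $f^c(y)=\inf_x c(x,y)-f(x)$.
The maximizers that are themselves $c$-transforms form the set $S_c(\mu,\nu)$ of \emph{Kantorovich potentials}.
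They are called \emph{unique} if any two of them differ by a constant $\mu$-almost surely.
\citet{staudt} derive uniqueness from a continuity condition, uniqueness on the connected components of the support, and \emph{non-degeneracy}, which forbids proper groups of source and target components from having equal mass.
They conclude that non-uniqueness should be viewed as exceptional.

One of the most common problems in practice is such an exception.
Let $X_1,X_2,\ldots\sim\mu$ and $Y_1,Y_2,\ldots\sim\nu$ be independent, and let $\mu_n$ and $\nu_n$ be the empirical measures of the first $n$ points.
Any $k$ source points balance any $k$ target points, so the problem between $\mu_n$ and $\nu_n$ is as degenerate as possible.
Whenever the optimal permutation is unique, the potentials form a polytope of dimension $n-1$ modulo constants.
We measure its size by the \emph{width}
\begin{equation}\label{eq:width}
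  \Delta_n=\frac{1}{n(n-1)}\sum_{i\neq k}\;
  \sup_{f,f'\in S_c(\mu_n,\nu_n)}\big|(f-f')(X_i)-(f-f')(X_k)\big| .
\end{equation}
The width vanishes exactly if the empirical potentials are unique, and it bounds their diameter in $L_1(\mu_n)$ modulo constants.

One might expect that $\Delta_n$ can only be small if the population potentials are unique and the cost is regular.
Our main result shows that neither is needed.

\begin{theorem}\label{thm:main}
Let $\X$ and $\Y$ be Polish, $\mu\in\PC(\X)$, $\nu\in\PC(\Y)$, and $c\colon\X\times\Y\to\RR_+$ Borel measurable with $(\mu\otimes\nu)\,c<\infty$.
Set $b_n=\EE\,T_c(\mu_n,\nu_n)$.
Then, for all $n\ge2$,
\begin{enumerate}
  \item the expected width is $\EE\Delta_n=2n\,(b_{n-1}-b_n)$,
  \item the expected cost is convex in the sample size, $b_{n-1}-2b_n+b_{n+1}\ge0$,
  \item the width satisfies
  \[
    \EE\Delta_n\le4\,\big(b_{\lfloor n/2\rfloor}-b_n\big)
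    \qquad\text{and}\qquad
    \sum_{j\ge0}\;\max_{2^j<k\le2^{j+1}}\EE\Delta_k\le8\,(\mu\otimes\nu)\,c .
  \]
\end{enumerate}
In particular, $\EE\Delta_n\to0$ as $n\to\infty$.
\end{theorem}

The first assertion is elementary.
On its own, it only yields $\sum_n\EE\Delta_n/n<\infty$, which leaves room for infinitely many sample sizes with a large width.
The main work lies in the second assertion.
We deduce it from an inequality between the average assignment costs of the submatrices of an arbitrary real matrix (Theorem~\ref{thm:convex}).
Its proof arranges the degenerate groups of points in a hierarchy, and writes the defect in the inequality as a sum of non-negative terms over this hierarchy.

Convexity allows asymptotic formulas for $b_n$ to be differentiated.
If the bias of the empirical cost is asymptotic to $\gamma n^{-\kappa}$, then $\EE\Delta_n\sim2\kappa\gamma n^{-\kappa}$, and the converse holds as well (Theorem~\ref{thm:rates}).
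Known results on the sample complexity of optimal transport thereby become results on dual uniqueness.
For the squared Euclidean cost in dimension $d\ge5$, we find $\EE\Delta_n\asymp n^{-2/d}$ for \emph{every} pair of compactly supported densities, whatever the topology of their supports (Corollary~\ref{cor:quadratic}).
For $d\le3$ and arbitrary compactly supported marginals, $\sqrt{n}\,\EE\Delta_n$ converges, and the limit is zero if and only if the population potentials are unique (Corollary~\ref{cor:population}).
We also obtain a core convergence theorem for assignment markets with any bounded surplus function (Theorem~\ref{thm:core}).

Section~\ref{sec:related} discusses earlier work.
In Section~\ref{sec:potentials}, we describe the dual solutions of an assignment problem and their behavior under removal of points.
Section~\ref{sec:uniqueness} states the matrix inequality, derives Theorem~\ref{thm:main} from it, and examines what remains true for unequal sample sizes.
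Rates are treated in Section~\ref{sec:rates}.
The matrix inequality is proved in Section~\ref{sec:proofs}, and two supporting arguments are given in Appendix~\ref{app:proofs}.

\paragraph{Notation.}
The spaces $\X$ and $\Y$ are always Polish, and integrals are written as $\mu f$.
For positive sequences, $a_n\sim a_n'$ means that $a_n/a_n'\to1$, and $a_n\asymp a_n'$ means that this ratio is eventually bounded away from $0$ and $\infty$.
A positive sequence is \emph{regularly varying with index} $-\kappa$ if $a_{\lfloor\lambda n\rfloor}/a_n\to\lambda^{-\kappa}$ for all $\lambda>0$.
We abbreviate $\delta_n=b_{n-1}-b_n$.

\section{Related work}\label{sec:related}

Beyond the qualitative criteria of \citet{staudt}, the closest earlier work is by \citet{ford}, who initiated the study of the diameter of the set of Kantorovich potentials.
His Theorem~1.8 concerns empirical measures.
Suppose that $c$ is of class $\mathcal{C}^{1,1}$, that the support of $\mu$ is connected by arcs of bounded length and curvature, and that small balls of radius $r$ around its points have mass at least of order $r^d$.
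Then the expected diameter of $S_c(\mu_n,\nu)$ in the supremum norm is $O\big((\log n/n)^{1/(2d)}\big)$, uniformly in $\nu$.
We average over the sample instead of taking a supremum, so our bounds do not imply his.
In return, they need no geometric assumptions and give the exact order.

In economics, the dual solutions of an assignment problem make up the core of the market of \citet{shapleyshubik}, whose extreme payoffs are marginal contributions \citep{demange,leonard}.
\citet{gretsky} relate a singleton core to perfect competition in continuum markets.
The core of large random markets has been shown to be small in specific models: by \citet{kanoria} for finitely many types with additive noise, and by \citet{hassidim} for independent pairwise noise.
We know of no such result for general distributions.

The sequence $b_n$ has been studied extensively.
Convergence rates are given by \citet{chizat}, \citet{manole}, and \citet{lca}, limit laws by \citet{unifying}, and exact asymptotics for uniform points by \citet{ast}, \citet{goldman}, and \citet{aggt}.
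In machine learning, $b_n$ is the minibatch transport loss \citep{fatras,boite}.
That $b_n$ is non-increasing is a standard consequence of Jensen's inequality.
Its convexity is, to our knowledge, new.

Our proof uses two known tools.
The first is the formula of Demange and Leonard, of which Lemma~\ref{lem:removal} is a version.
The second is the exchange property of optimal assignments, which goes back to \citet{shapley} and underlies the theory of valuated matroids \citep{dress}.
The fact that this property gives second differences the structure of a tree is also known, see \citet{hirai}.
The idea of comparing random assignment problems of neighboring sizes is familiar from the proofs of Parisi's formula \citep{linusson,nair}, where it relies on exponentially distributed costs.
What we add is that one and the same tree computes both the second difference of the cost and the width of the dual solutions, and that these two quantities combine to a non-negative expression.

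\section{Empirical Kantorovich potentials}\label{sec:potentials}

Let $C$ be a real $n\times n$ matrix with $n\ge2$.
Its \emph{assignment cost} and its set of \emph{dual solutions} are
\begin{align*}
  V(C)&=\min_\sigma\sum_{i=1}^nC_{i\sigma(i)},\\
  D(C)&=\Big\{(f,g)\in\RR^n\times\RR^n\,\Big|\,f_i+g_j\le C_{ij}\text{ for all }i,j,\ \ \textstyle\sum_if_i+\sum_jg_j=V(C)\Big\},
\end{align*}
where $\sigma$ runs over all permutations.
If $\sigma$ is optimal, then each $(f,g)\in D(C)$ satisfies
\begin{equation}\label{eq:slackness}
  f_i+g_{\sigma(i)}=C_{i\sigma(i)}\qquad\text{for all }i .
\end{equation}
In particular, $f_i=\min_jC_{ij}-g_j$ and $g_j=\min_iC_{ij}-f_i$.
For $C_{ij}=c(X_i,Y_j)$, Birkhoff's theorem gives $V(C)=n\,T_c(\mu_n,\nu_n)$, and the vectors $f$ occurring in $D(C)$ are precisely the values of the potentials in $S_c(\mu_n,\nu_n)$ at the sample points.

\subsection{Width}

The following definition extends \eqref{eq:width} to arbitrary matrices.

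\begin{definition}[Width]
For rows $i$ and $k$, let $\omega(i,k)$ be the length of the interval $\{f_i-f_k\mid(f,g)\in D(C)\}$.
The \emph{width} $\Delta(C)$ is the average of $\omega(i,k)$ over all pairs $i\neq k$.
\end{definition}

By \eqref{eq:slackness}, the same number is obtained from the differences $g_j-g_l$ of distinct columns.

\begin{example}[The real line]\label{ex:line}
Let $c(x,y)=(x-y)^2$, and suppose that both samples are sorted increasingly.
The potentials are of the form $x^2-2\psi(x)$, where $\psi$ is convex with subgradient $Y_l$ at $X_l$.
The slopes of the chords of $\psi$ between $X_l$ and $X_{l+1}$ can be chosen independently in $[Y_l,Y_{l+1}]$.
Hence, for $i<k$,
\[
  \omega(i,k)=2\sum_{i\le l<k}(X_{l+1}-X_l)(Y_{l+1}-Y_l).
\]
For the uniform distribution on $[0,1]$, this gives $\EE\Delta_n=2/(3(n+1))$.
The value agrees with Theorem~\ref{thm:main} and the classical formula $b_n=1/(3(n+1))$.
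\end{example}

\subsection{Restrictions}

The extreme values of the dual solutions can be read off from smaller problems.
Let $C^{ij}$ denote the matrix $C$ without row $i$ and column $j$.

\begin{lemma}[Removal of a row and a column]\label{lem:removal}
For all $i$ and $j$,
\[
  \min_{(f,g)\in D(C)}f_i+g_j=V(C)-V(C^{ij}).
\]
\end{lemma}

\begin{proof}
Each $(f,g)\in D(C)$ is feasible for the dual problem of $C^{ij}$, so $V(C)-f_i-g_j\le V(C^{ij})$.
It remains to find a dual solution with the opposite inequality.
Relabel the columns so that the identity is optimal, and give the arc from $k$ to $l$ the weight $C_{kl}-C_{ll}$.
By optimality, no cycle has negative weight.
Let $f_k$ be the least weight of a path from $k$ to $i$, so that $f_i=0$, and set $g_l=C_{ll}-f_l$.
Then $f_k\le C_{kl}-C_{ll}+f_l$, which shows $(f,g)\in D(C)$.

Choose a simple path $j=k_0,k_1,\ldots,k_r=i$ of weight $f_j$.
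Assign row $k_t$ to column $k_{t+1}$ for $t<r$, and each row off the path to its own column.
This is an assignment for $C^{ij}$ of cost $V(C)-C_{jj}+f_j=V(C)-f_i-g_j$.
\end{proof}

Summation shows that the width is a multiple of a jackknife estimate of the bias in the sense of \citet{quenouille}.

\begin{lemma}[Jackknife identity]\label{lem:jackknife}
It holds that
\[
  \Delta(C)=2n\,\bigg(\frac{1}{n^2}\sum_{i,j}\frac{V(C^{ij})}{n-1}-\frac{V(C)}{n}\bigg).
\]
\end{lemma}

\begin{proof}
Let the identity be optimal.
By Lemma~\ref{lem:removal} and \eqref{eq:slackness}, the maximum of $f_j-f_i$ over $D(C)$ equals $V(C^{ij})-V(C)+C_{jj}$.
The maxima for $(i,j)$ and $(j,i)$ add up to $\omega(i,j)$.
Summing over all $i$ and $j$ yields $n(n-1)\,\Delta(C)/2=\sum_{i,j}V(C^{ij})-n(n-1)\,V(C)$.
\end{proof}

\section{Uniqueness}\label{sec:uniqueness}

By Lemma~\ref{lem:jackknife}, a large width means that the last observations lowered the cost substantially.
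As the cost is bounded from below, this cannot happen at most sample sizes.
To rule it out at \emph{all} large sample sizes, we show that earlier observations must have been at least as useful.

\subsection{Equal sample sizes}

\begin{theorem}[Convexity]\label{thm:convex}
Let $C$ be a real matrix with $N$ rows and $M$ columns.
Let $\bar b_n$ be the average of $V(C')/n$ over all $n\times n$ submatrices $C'$ of $C$.
Then, for $2\le n<\min(N,M)$,
\begin{equation}\label{eq:convex}
  (M-n+1)\,\big(\bar b_{n-1}-\bar b_n\big)\;\ge\;(M-n)\,\big(\bar b_n-\bar b_{n+1}\big)\;\ge\;0 .
\end{equation}
\end{theorem}

The proof, which also gives an exact formula for the defect in the first inequality, is the subject of Section~\ref{sec:proofs}.
Theorem~\ref{thm:main} follows by letting the number of columns grow.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All square submatrices of a given size of the array $c(X_i,Y_j)$ have the same law, and their assignment costs are integrable.
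Taking expectations in Lemma~\ref{lem:jackknife} proves the first assertion and shows $\delta_n\ge0$.
Next, apply Theorem~\ref{thm:convex} to the first $n+1$ rows and $M$ columns.
In expectation, we get $(M-n+1)\,\delta_n\ge(M-n)\,\delta_{n+1}$, and $M\to\infty$ gives $\delta_n\ge\delta_{n+1}$.
This is the second assertion.

Since $\delta_n$ is non-increasing, $b_{\lfloor n/2\rfloor}-b_n\ge n\delta_n/2=\EE\Delta_n/4$.
Moreover, $\EE\Delta_k\le2^{j+2}\delta_{2^j+1}$ for $2^j<k\le2^{j+1}$.
For $j=0$ this bound is $4\delta_2$.
For $j\ge1$ it is at most $8$ times the sum of $\delta_l$ over $2^{j-1}+1<l\le2^j+1$.
These ranges are disjoint, and $\sum_{l\ge2}\delta_l\le b_1=(\mu\otimes\nu)\,c$.
\end{proof}

\paragraph{Exchangeable costs.}
The proof only uses that the law of the array is invariant under separate permutations of rows and columns.
Theorem~\ref{thm:main} therefore also holds when the costs contain independent pairwise noise.
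For independent standard exponential costs, Parisi's formula $nb_n=\sum_{k\le n}k^{-2}$ \citep{linusson,nair} gives $\EE\Delta_n\sim\pi^2/(3n)$.

\paragraph{Sharpness.}
Let $\mu=\nu$ be uniform on $K$ points and $c(x,y)=\ind\{x\neq y\}$.
For fixed $n$ and $K\to\infty$, we have $b_n=1-n/K+O(K^{-2})$ and hence $\EE\Delta_n\sim2n/K$.
Thus the width itself can increase, although $\EE\Delta_n/n$ cannot, and the constant $4$ in Theorem~\ref{thm:main} is optimal.

\paragraph{Degeneracy.}
The convergence of $\Delta_n$ need not be almost sure.
Take the uniform distribution $\mu=\nu$ on $[0,1]\cup[2,3]$, the basic degenerate example of \citet{staudt}, with squared costs.
Whenever both samples have the same number of points in $[0,1]$, Example~\ref{ex:line} shows that $\omega(i,k)\ge2$ for points in different intervals.
This event has probability of order $n^{-1/2}$, but it occurs infinitely often because centered random walks on the integers are recurrent.
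Here the degeneracy of the population problem survives sampling in the form of rare large widths.

\subsection{Unequal sample sizes}

Theorem~\ref{thm:main} also covers problems in which the two sample sizes are random and points may remain unmatched.
Let $\mu$ and $\nu$ be finite non-zero measures, and let $\phi\colon\X\times\Y\to[0,1]$ be a Borel measurable \emph{surplus}.
Buyers $X_i$ and sellers $Y_j$ form independent Poisson processes with intensities $t\mu$ and $t\nu$, and $W_t$ is the largest total surplus of a partial matching.
The \emph{core} consists of all non-negative payoffs $(f_i)$ and $(g_j)$ that sum to $W_t$ and satisfy $f_i+g_j\ge\phi(X_i,Y_j)$.
For each agent, the core payoffs form an interval.
Let $R_t$ be the total length of these intervals.

\begin{theorem}[Uniqueness, assignment markets]\label{thm:core}
The function $h(t)=\EE W_t/t$ is concave on $(0,\infty)$, and
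\[
  \frac{\EE R_t}{t}=2t\,h'(t)\le4\,\big(h(t)-h(t/2)\big)\to0\qquad\text{as }t\to\infty .
\]
\end{theorem}

\begin{proof}
Add to both spaces a dummy type that has zero surplus with every partner.
For small $\varepsilon>0$, complete $\varepsilon\mu$ and $\varepsilon\nu$ to probability measures by placing the missing mass on the dummy.
Let $b_n^\varepsilon$ be the expected empirical cost for $c=1-\phi$.
Since $\phi\ge0$, the number $n(1-b_n^\varepsilon)$ is the expected optimal surplus among the real agents in the two samples.
For $n=\lfloor t/\varepsilon\rfloor$ and $\varepsilon\to0$, the binomial numbers of real agents converge in total variation to their Poisson counterparts and have bounded second moments.
Thus $(1-b_n^\varepsilon)/\varepsilon\to h(t)$, and $h$ is concave by Theorem~\ref{thm:main}.

The core contains a point that is best for all buyers and worst for all sellers, and another one with these roles reversed \citep{shapleyshubik}.
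The best payoff of an agent $a$ is $W_t-W_t^a$, where $W_t^a$ is the optimal surplus without $a$ \citep{demange,leonard}.
Therefore,
\[
  R_t=2\sum_a\big(W_t-W_t^a\big)-2W_t .
\]
Let $w_k\in[0,k]$ be the expected optimal surplus given that there are $k$ agents in total, and let $p_k(t)$ be the Poisson probability of this event.
Differentiating $\EE W_t=\sum_kp_k(t)\,w_k$ gives
\[
  t\,\frac{\mathrm{d}}{\mathrm{d}t}\EE W_t=\sum_{k\ge1}p_k(t)\,k\,(w_k-w_{k-1})=\EE\sum_a\big(W_t-W_t^a\big),
\]
so $\EE R_t=2t^2h'(t)$.
The inequality follows from concavity.
Its right hand side tends to zero because $h$ is non-decreasing and bounded by $\mu(\X)$.
\end{proof}

For transport between measures with different weights, in contrast, convexity fails.
If $\mu=\nu$ is uniform on two points and $c(x,y)=\ind\{x\neq y\}$, then $\EE\,T_c(\mu_n,\nu)$ equals $\frac12,\frac14,\frac14,\frac3{16}$ for $n=1,\ldots,4$.
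In particular, the second assertion of Theorem~\ref{thm:main} is not a general property of convex functionals of an empirical measure.
We do not know whether one-sample potentials are asymptotically unique for all measurable costs.
For continuous costs on compact spaces, a separate argument shows that they are, even in the supremum norm.

\begin{theorem}[Uniqueness, arbitrary target]\label{thm:target}
Let $\X$ and $\Y$ be compact, $c$ continuous, $\mu\in\PC(\X)$, and $\varepsilon>0$.
There is a constant $K$ such that, for all $n$ and all $\nu\in\PC(\Y)$,
\[
  \PP\Big(\sup_{f,f'\in S_c(\mu_n,\nu)}\;\max_{i,k}\big|(f-f')(X_i)-(f-f')(X_k)\big|>\varepsilon\Big)\le\frac{K}{\sqrt n}.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:proofs}.
By conditioning, $\nu$ may be replaced by an independent empirical measure of any size.
The example of the two intervals shows that the order $n^{-1/2}$ cannot be improved.

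\section{Rates}\label{sec:rates}

We return to the setting of Theorem~\ref{thm:main} and set $e_n=b_n-\lim_kb_k$.
If $b_n\to T_c(\mu,\nu)$, then $e_n$ is the bias of the empirical transport cost.
This convergence holds for all bounded continuous costs by stability of optimal plans \citep[Theorem~5.20]{villani}, and thus in all corollaries below.

\begin{theorem}[Width and bias]\label{thm:rates}
Let $a_n$ be regularly varying with index $-\kappa$, where $\kappa>0$.
Then
\begin{enumerate}
  \item $e_n=O(a_n)$ if and only if $\EE\Delta_n=O(a_n)$, and likewise with $o$ in place of $O$,
  \item $e_n\asymp a_n$ if and only if $\EE\Delta_n\asymp a_n$,
  \item $e_n\sim a_n$ if and only if $\EE\Delta_n\sim2\kappa\,a_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, $e_n=\sum_{k>n}\EE\Delta_k/(2k)$.
Karamata's theorem, $\sum_{k>n}a_k/k\sim a_n/\kappa$, gives all implications from the width to the bias.
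For the converse, we use the monotone density argument \citep[Sections~1.5 and~1.7]{bingham}.
Since $\delta_n$ is non-increasing, each $\lambda>1$ and each large $n$ satisfy
\[
  \frac{e_n-e_{\lceil\lambda n\rceil}}{\lceil\lambda n\rceil-n}
  \;\le\;\frac{\EE\Delta_n}{2n}\;\le\;
  \frac{e_{\lfloor n/\lambda\rfloor}-e_n}{n-\lfloor n/\lambda\rfloor}.
\]
The upper bound with $\lambda=2$ proves the first assertion.
If $e_n\asymp a_n$, then $\lambda$ can be chosen so large that eventually $e_{\lceil\lambda n\rceil}\le e_n/2$, and the lower bound proves the second.
If $e_n\sim a_n$, then all limit points of $\EE\Delta_n/(2a_n)$ lie between $(1-\lambda^{-\kappa})/(\lambda-1)$ and $(\lambda^\kappa-1)/(1-1/\lambda)$.
Both numbers tend to $\kappa$ as $\lambda\to1$.
\end{proof}

In the third case, $T_c(\mu_n,\nu_n)-\Delta_n/(2\kappa)$ has expectation $\lim_kb_k+o(e_n)$.
The ambiguity of the dual solution can thus be used to remove the leading term of the bias.

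Our first application concerns random matching.
Let $p\ge1$ and let $c$ be the $p$-th power of the distance.
For the uniform distribution $\mu=\nu$ on $[0,1]^d$ with $d\ge3$, the sequence $n^{p/d}\,b_n$ has a positive finite limit \citep{goldman}.
On the flat torus of dimension $d=2$, the same is true for $(n/\log n)^{p/2}\,b_n$ \citep{aggt}, and the limit for $p=2$ is $1/(2\pi)$ \citep{ast}.

\begin{corollary}[Random matching]\label{cor:matching}
In these models, the width and the expected total cost $v_n=nb_n$ satisfy
\[
  \frac{\EE\Delta_n}{b_n}\to\frac{2p}{d}
  \qquad\text{and}\qquad
  \frac{v_n-v_{n-1}}{b_n}\to1-\frac{p}{d}.
\]
In particular, $\EE\Delta_n\sim\log n/(\pi n)$ for $p=d=2$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:rates} with $\kappa=p/d$, and use $v_n-v_{n-1}=b_n-(n-1)\,\delta_n$.
\end{proof}

For $p=1$, every $1$-Lipschitz function is a population potential in these models.
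The empirical potentials are nevertheless determined, on average, up to the order of the length of a single matching edge.
The second limit identifies the expected cost of one additional pair of points, which an asymptotic formula for $v_n$ alone does not provide.

We next allow general marginals.

\begin{corollary}[Squared Euclidean cost]\label{cor:quadratic}
Let $\mu,\nu\in\PC(\RR^d)$ be compactly supported, $d\ge5$, and $c(x,y)=\|x-y\|^2$.
Then $\EE\Delta_n=O(n^{-2/d})$.
If $\mu$ and $\nu$ are absolutely continuous, then $\EE\Delta_n\asymp n^{-2/d}$.
\end{corollary}

\begin{proof}
By \citet[Theorem~2]{chizat}, $\EE|T_c(\mu_n,\nu_n)-T_c(\mu,\nu)|=O(n^{-2/d})$.
The matching lower bound on $e_n$ is Lemma~\ref{lem:lower} in Appendix~\ref{app:proofs}.
Now apply Theorem~\ref{thm:rates}.
\end{proof}

In high dimensions, the order of the width therefore does not depend on whether the population potentials are unique.
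In low dimensions it does.
Let $\GG_\mu$ and $\GG_\nu$ be independent Brownian bridges associated with $\mu$ and $\nu$.
Under Donsker and equicontinuity conditions, \citet{unifying} prove the convergence in distribution
\begin{equation}\label{eq:limitlaw}
  \sqrt n\,\big(T_c(\mu_n,\nu_n)-T_c(\mu,\nu)\big)\to Z=\sup_{f\in S_c(\mu,\nu)}\GG_\mu f+\GG_\nu f^c .
\end{equation}
Their conditions hold, for example, for the squared Euclidean cost and compactly supported measures in dimension $d\le3$.

\begin{corollary}[Uniqueness, population potentials]\label{cor:population}
Let $c$ be bounded and continuous.
\begin{enumerate}
  \item If $\EE\Delta_n=o(n^{-1/2})$, then the Kantorovich potentials $S_c(\mu,\nu)$ are unique.
  \item If \eqref{eq:limitlaw} holds, then $\sqrt n\,\EE\Delta_n\to\EE Z$, and this limit is zero if and only if the Kantorovich potentials $S_c(\mu,\nu)$ are unique.
\end{enumerate}
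\end{corollary}

\begin{proof}
Suppose that $f_1,f_2\in S_c(\mu,\nu)$ and that $f_1-f_2$ is not $\mu$-almost surely constant.
These functions and their $c$-transforms are bounded.
Weak duality gives $T_c(\mu_n,\nu_n)-T_c(\mu,\nu)\ge\max(L_1,L_2)$ with the centered variables $L_r=(\mu_n-\mu)f_r+(\nu_n-\nu)f_r^c$.
Hence $e_n\ge\EE|L_1-L_2|/2$, and $\liminf_n\sqrt n\,e_n>0$ by the central limit theorem.
By Theorem~\ref{thm:rates}, $\EE\Delta_n$ is not $o(n^{-1/2})$.

Changing one observation changes $T_c(\mu_n,\nu_n)$ by at most $\|c\|_\infty/n$.
The left hand side of \eqref{eq:limitlaw} therefore has bounded variance by the Efron--Stein inequality.
If it converges in distribution, its means are bounded as well, so it is uniformly integrable and $\sqrt n\,e_n\to\EE Z$.
Theorem~\ref{thm:rates} with $\kappa=1/2$ yields $\sqrt n\,\EE\Delta_n\to\EE Z$.
If the potentials are unique, then so are their $c$-transforms \citep{staudt}, and $Z$ is a centered Gaussian variable.
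The converse is the first assertion.
\end{proof}

\section{Proof of the main result}\label{sec:proofs}

It remains to prove Theorem~\ref{thm:convex}.
The idea is to reach the problems of sizes $n-1$, $n$, and $n+1$ from one unbalanced configuration.
Fix a set $I$ of $n+1$ rows and a set $J$ of $n-1$ columns of $C$.
Let $L$ be the set of the remaining $m=M-n+1\ge2$ columns.
Balance is restored by two moves, each of which either deletes a row of $I$ or adds a column of $L$.

To treat both kinds of moves alike, we represent them by additional columns with entries in $\RR\cup\{\infty\}$, indexed by $I$.
A column $y\in L$ is represented by $(C_{ay})_{a\in I}$.
A row $a\in I$ is represented by the column that equals $0$ at $a$ and $\infty$ elsewhere.
We also use the zero column $o$.
For $u$ and $w$ in the disjoint union $I\cup L\cup\{o\}$, let $P(u,w)$ be the least cost of assigning the rows $I$ to the columns $J$ together with two additional columns $u$ and $w$.
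This number is finite unless $u=w\in I$.

\begin{lemma}[Exchange]\label{lem:exchange}
For all $u_1,\ldots,u_4\in I\cup L\cup\{o\}$, not necessarily distinct,
\[
  P(u_1,u_2)+P(u_3,u_4)\ge\min\big\{P(u_1,u_3)+P(u_2,u_4),\;P(u_1,u_4)+P(u_2,u_3)\big\}.
\]
\end{lemma}

\begin{proof}
Regard the four additional columns as distinct vertices, and take optimal assignments $\sigma$ for $(u_1,u_2)$ and $\tau$ for $(u_3,u_4)$.
Starting at $u_1$, move from columns to rows along $\sigma$ and from rows to columns along $\tau$.
No vertex is visited twice, since both assignments are bijective and $\tau$ does not use $u_1$.
The walk can be continued from every row and from every column in $J$, so it ends at $u_3$ or $u_4$.
Exchange the edges of $\sigma$ and $\tau$ along this path.
If it ends at $u_3$, we obtain assignments for $(u_2,u_3)$ and $(u_1,u_4)$.
Otherwise, we obtain assignments for $(u_2,u_4)$ and $(u_1,u_3)$.
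The total cost is unchanged.
\end{proof}

For $u,w\in I\cup L$, define the interaction of two moves by
\[
  G(u,w)=P(u,w)-P(u,o)-P(w,o)+P(o,o).
\]
This function is symmetric, and $G(a,a)=\infty$ for $a\in I$.

\begin{lemma}[Hierarchy]\label{lem:hierarchy}
The function $G$ is non-negative, and $\min_{a\in I}G(a,y)=0$ for each $y\in L$.
For every $s\ge0$, there are a partition $\AC_s$ of $I$ into at least two classes and disjoint, possibly empty sets $B_A\subset L$ for $A\in\AC_s$, such that
\begin{equation}\label{eq:levels}
  G(u,w)>s\qquad\text{if and only if}\qquad u,w\in A\cup B_A\ \text{ for some }A\in\AC_s .
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:exchange} for $(u,w,o,o)$ gives $G(u,w)\ge0$.
For $(u,w,z,o)$ with $z\in I\cup L$, it gives
\begin{equation}\label{eq:ultra}
  G(u,w)\ge\min\{G(u,z),G(z,w)\}.
\end{equation}
Let $a_0\neq a_1$ be the rows sent to the two zero columns in an optimal assignment for $(o,o)$.
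Then $P(o,o)\le P(a_r,o)\le P(a_0,a_1)=P(o,o)$ for $r\in\{0,1\}$, so $G(a_0,a_1)=0$.
By \eqref{eq:ultra}, each $y\in L$ satisfies $G(a_0,y)=0$ or $G(a_1,y)=0$.

Next, let $y,y'\in L$, and let $a$ be the row sent to $y'$ in an optimal assignment for $(o,y')$.
Then $P(o,y')=P(o,a)+C_{ay'}$, while $P(y,y')\le P(y,a)+C_{ay'}$.
Subtracting these relations shows
\begin{equation}\label{eq:dominated}
  G(y,y')\le\max_{a\in I}G(a,y).
\end{equation}

By \eqref{eq:ultra}, the condition $G(a,a')>s$ defines an equivalence relation on $I$, which separates $a_0$ from $a_1$.
Let $\AC_s$ be its set of classes, and put $B_A=\{y\in L\mid G(a,y)>s\}$ for $a\in A$.
Again by \eqref{eq:ultra}, this set does not depend on the choice of $a\in A$, distinct classes give disjoint sets, and $G(y,y')>s$ for $y,y'\in B_A$.
Conversely, if $G(y,y')>s$, then $y$ lies in some $B_A$ by \eqref{eq:dominated}, and $y'\in B_A$ by \eqref{eq:ultra}.
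The remaining cases of \eqref{eq:levels} hold by definition.
\end{proof}

The same hierarchy describes the dual solutions of the problem of size $n+1$.
The relative value of two columns is undetermined exactly to the extent that the hierarchy separates them.

\begin{lemma}[Width in the hierarchy]\label{lem:separation}
Let $y\neq y'$ be in $L$, and let $C'$ be the submatrix with rows $I$ and columns $J\cup\{y,y'\}$.
The interval $\{g_y-g_{y'}\mid(f,g)\in D(C')\}$ has length
\[
  \int_0^\infty\sum_{A\in\AC_s}\big|\ind\{y\in B_A\}-\ind\{y'\in B_A\}\big|\dif s .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:removal}, each $a\in I$ satisfies
\[
  \min_{D(C')}f_a+g_y=V(C')-P(a,y')
  \qquad\text{and}\qquad
  \min_{D(C')}f_a+g_{y'}=V(C')-P(a,y).
\]
A dual solution that attains the second minimum has $g_y-g_{y'}\ge P(a,y)-P(a,y')$.
If $a$ is the row sent to $y$ by an optimal assignment, then $f_a+g_y$ is constant on $D(C')$ by \eqref{eq:slackness}, and so $g_y-g_{y'}\le P(a,y)-P(a,y')$ on all of $D(C')$.
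Hence
\[
  \max_{D(C')}g_y-g_{y'}=\max_{a\in I}P(a,y)-P(a,y').
\]
Add the same identity with $y$ and $y'$ exchanged.
The terms $P(y,o)$ and $P(y',o)$ cancel when we pass from $P$ to $G$, so the length of the interval is
\begin{equation}\label{eq:twomax}
  \max_{a\in I}\big(G(a,y)-G(a,y')\big)+\max_{a\in I}\big(G(a,y')-G(a,y)\big).
\end{equation}

Let $E$ be the set of levels $s\ge0$ at which some $B_A$ contains $y$ but not $y'$.
At each level, at most one class has this property.
By \eqref{eq:levels}, $E$ is the union of the possibly empty intervals $[G(a,y'),G(a,y))$ over $a\in I$.
Let $a^*$ maximize $G(\cdot,y)$ on $I$.
If $s\in E$ with corresponding class $A$, then $G(a^*,y)>s$, which forces $a^*\in A$ and thus $G(a^*,y')\le s$.
So the interval of $a^*$ contains all others, and the length of $E$ is the positive part of the first maximum in \eqref{eq:twomax}.
This maximum is non-negative, since $G\ge0$ and $G(a,y')=0$ for some $a$.
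The second maximum is treated symmetrically.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Write $\bar\delta_n=\bar b_{n-1}-\bar b_n$.
Choose $I$ and $J$ uniformly and independently.
Given these sets, independently choose a uniform pair of distinct rows $a,a'\in I$ and a uniform pair of distinct columns $y,y'\in L$.
In this proof, $\EE$ denotes the average over these choices.
To a class $A\in\AC_s$, we attach the numbers
\[
  k=|A|,\qquad\alpha=\frac{k-1}{n-1},\qquad\beta=\frac{|B_A|}{m},\qquad\beta_2=\frac{|B_A|\,(|B_A|-1)}{m\,(m-1)} .
\]
There are at least two classes, so $1\le k\le n$ and $\alpha\in[0,1]$.
For an expression $F$ in these numbers, set
\[
  \langle F\rangle=\EE\int_0^\infty\sum_{A\in\AC_s}F\dif s .
\]
For large $s$, all classes have $k=1$ and $B_A=\emptyset$.
Every expression used below vanishes on such classes, so all integrals are finite.

\paragraph{Step 1.}
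We first compute the second difference of the total cost.
The numbers $P(a,a')$, $P(a,y)$, and $P(y,y')$ are the assignment costs of uniformly distributed submatrices of sizes $n-1$, $n$, and $n+1$.
Therefore,
\begin{align*}
  (n-1)\,\bar\delta_n-(n+1)\,\bar\delta_{n+1}
  &=(n-1)\,\bar b_{n-1}-2n\,\bar b_n+(n+1)\,\bar b_{n+1}\\
  &=\EE\big[P(a,a')-2P(a,y)+P(y,y')\big].
\end{align*}
Here $P$ may be replaced by $G$, because $\EE P(a,o)=\EE P(a',o)$ and $\EE P(y,o)=\EE P(y',o)$.
Writing $G=\int_0^\infty\ind\{G>s\}\dif s$ and using \eqref{eq:levels}, we obtain
\begin{equation}\label{eq:second}
  (n-1)\,\bar\delta_n-(n+1)\,\bar\delta_{n+1}
  =\Big\langle\frac{k(k-1)}{n(n+1)}-\frac{2k\beta}{n+1}+\beta_2\Big\rangle .
\end{equation}

\paragraph{Step 2.}
The expression in \eqref{eq:second} can be negative, and the width supplies the missing term.
The matrix $C'$ in Lemma~\ref{lem:separation} is a uniform submatrix of size $n+1$, and $(y,y')$ is a uniform pair of its columns.
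The average length of the interval in that lemma is thus $\EE\Delta(C')$, which equals $2(n+1)\,\bar\delta_{n+1}$ by Lemma~\ref{lem:jackknife}.
Exactly one of $y$ and $y'$ lies in $B_A$ with conditional probability $2(\beta-\beta_2)$.
Hence
\begin{equation}\label{eq:first}
  (n+1)\,\bar\delta_{n+1}=\langle\beta-\beta_2\rangle\ge0 ,
\end{equation}
which is the second inequality in \eqref{eq:convex}.

\paragraph{Step 3.}
Multiply \eqref{eq:second} by $n+1$, add twice \eqref{eq:first}, and divide by $n-1$.
This gives
\[
  (n+1)\,\big(\bar\delta_n-\bar\delta_{n+1}\big)=\Big\langle\frac{k\alpha}{n}-2\alpha\beta+\beta_2\Big\rangle .
\]
From the definitions, $k/n=\alpha+(1-\alpha)/n$ and $\beta^2=\beta_2+(\beta-\beta_2)/m$.
Adding $1/m$ times \eqref{eq:first} therefore completes the square:
\[
  (n+1)\,\Big(\bar\delta_n-\frac{m-1}{m}\,\bar\delta_{n+1}\Big)
  =\Big\langle(\alpha-\beta)^2+\frac{\alpha(1-\alpha)}{n}\Big\rangle .
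\]
The right hand side is non-negative because $\alpha\in[0,1]$.
Since $m=M-n+1$, this is the first inequality in \eqref{eq:convex}.
\end{proof}

\appendix

\section{Auxiliary results and omitted proofs}\label{app:proofs}

We first prove Theorem~\ref{thm:target}.
The argument is modeled on the classical Littlewood--Offord bound: as sample points move from one cell to another, only boundedly many intermediate configurations can have a large set of potentials.

\begin{proof}[Proof of Theorem~\ref{thm:target}]
We may assume $0\le c\le1$ and set $\eta=\varepsilon/10$.
All potentials, for all marginals, share the modulus of continuity of $c$ and oscillate by at most $1$.
Partition $\X$ into finitely many Borel cells on which each potential oscillates by at most $\eta$.
Discard the cells of $\mu$-measure zero, and pick a point $x_A$ in each remaining cell $A$.
On the event in the theorem, there are almost surely two cells $A\neq B$ for which the range of $f(x_A)-f(x_B)$ over $S_c(\mu_n,\nu)$ has diameter larger than $6\eta$.
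It suffices to bound the probability of this for a fixed pair of cells.

Condition on the observations outside of $A\cup B$, and let $N$ be the number of the others.
Draw independent points $U_1,\ldots,U_N$ from $\mu(\cdot\mid A)$ and $U'_1,\ldots,U'_N$ from $\mu(\cdot\mid B)$, and condition on them as well.
Let $\mu^k$ be the empirical measure obtained by completing the sample with $U_1,\ldots,U_k,U'_{k+1},\ldots,U'_N$.
Then $\mu_n$ can be realized as $\mu^k$ for a binomial index $k$ with parameters $N$ and $\mu(A)/\mu(A\cup B)\in(0,1)$.
Let $h_k^-$ and $h_k^+$ be the infimum and supremum of $f(x_A)-f(x_B)$ over $S_c(\mu^k,\nu)$.

Let $k<l$, $f\in S_c(\mu^k,\nu)$, and $f'\in S_c(\mu^l,\nu)$.
Testing each of the two dual problems with the optimizer of the other gives $(\mu^l-\mu^k)(f'-f)\ge0$.
So some $i$ satisfies $f'(U_i)-f'(U'_i)\ge f(U_i)-f(U'_i)$, and we conclude $h_l^-\ge h_k^+-4\eta$.
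If $h_l^+-h_l^->6\eta$, then $h_l^+>h_k^++2\eta$ for all $k<l$.
Since $|h_l^+|\le1$, there are at most $1+1/\eta$ such indices $l$.
Each has conditional probability at most $K'/\sqrt{N+1}$, where $K'$ depends only on $\mu(A)$ and $\mu(B)$.
Finally, $\EE(N+1)^{-1/2}\le\big(n\,\mu(A\cup B)\big)^{-1/2}$.
\end{proof}

The lower bound used in Corollary~\ref{cor:quadratic} is a nearest neighbor estimate.

\begin{lemma}\label{lem:lower}
Let $\mu,\nu\in\PC(\RR^d)$ be absolutely continuous and compactly supported, and let $c(x,y)=\|x-y\|^2$.
Then $\inf_nn^{2/d}\big(b_n-T_c(\mu,\nu)\big)>0$.
\end{lemma}

\begin{proof}
By Brenier's theorem, there is a convex Lipschitz function $\psi$ on $\RR^d$ whose gradient is an optimal map from $\mu$ to $\nu$.
Let $\psi^*$ be its convex conjugate, which is $\nu$-essentially bounded.
The function $\ell(x,y)=\psi(x)+\psi^*(y)-x\cdot y$ is non-negative and vanishes on the graph of $\nabla\psi$.
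As $c-2\ell$ is the sum of a function of $x$ and a function of $y$,
\[
  b_n-T_c(\mu,\nu)=2\,\EE\,T_\ell(\mu_n,\nu_n)\ge2\,\EE\min_{j\le n}\ell(X_1,Y_j).
\]
Apply Alexandrov's theorem to $\psi$ and Lebesgue's differentiation theorem to $\nu$.
Since $\psi$ is Lipschitz and $\nu$ is finite, we find a constant $K$ and a set of positive $\mu$-measure on which $y_x=\nabla\psi(x)$ satisfies
\[
  \psi(x+z)\le\psi(x)+y_x\cdot z+K\|z\|^2
  \qquad\text{and}\qquad
  \nu\big(\{y\mid\|y-y_x\|<r\}\big)\le Kr^d
\]
for all $z\in\RR^d$ and $r>0$.
The first inequality implies
\[
  \ell(x,y)\ge\sup_z\,(y-y_x)\cdot z-K\|z\|^2=\frac{\|y-y_x\|^2}{4K}.
\]
By the second, with probability at least $1/2$ no $Y_j$ is closer to $y_x$ than $r=(2Kn)^{-1/d}$.
Thus $\EE\min_j\ell(x,Y_j)\ge r^2/(8K)$ for all $x$ in this set, which proves the claim.
\end{proof}

\end{document}
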